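# The resolution limit of weak network geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scale-free network whose edges depend only weakly on a latent space can still be told apart from a non-geometric network. This paper determines how precisely that space can be recovered. We consider geometric inhomogeneous random graphs on the $d$-dimensional torus with the maximum norm, Pareto weights of exponent $2<\tau<3$, and a fixed temperature $T>1$. For weights $w$ up to a small power of the network size, we find the optimal error in the position of a vertex of weight $w$, up to constant factors and a global isometry. The error has a phase transition at $1/T_c=1-2(3-\tau)/d$, whenever this number is positive. It is $w^{-(3-\tau)/(d-d/T)}$ below $T_c$, $w^{-1/2}$ above $T_c$, and $w^{-1/2}(\log 2w)^{-1/(6-2\tau)}$ at $T_c$. The lower bound holds for every estimator, even one that knows all weights and the positions of all heavier vertices. A polynomial-time algorithm attains it from the edges and the parameters $d,\tau,T$ alone.

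## I. Introduction

Geometric network models give each vertex a hidden position and favor edges between nearby vertices. Hyperbolic random graphs [1] and geometric inhomogeneous random graphs (GIRGs) [2] combine this rule with power-law degrees. A temperature $T$ controls the influence of the positions. For $T>1$ the geometry is called weak: a typical edge is then as long as the space is wide, up to a constant factor. Several real networks are fitted best in this regime [3].

Michielan and Stegehuis [4] asked whether weak geometry can be detected. Their optimization method finds, at every finite temperature, degree-restricted cliques whose counts scale differently with and without geometry. It also gives the distances at which these cliques form, and these are polynomially small in the network size. So the edges carry some information about very small distances. This suggests asking how far their result can be strengthened, from detecting the space to measuring positions in it.

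Practical embedding algorithms were mostly designed for $T<1$ [5, 6]. Van der Kolk, Serrano and Boguñá [3] extended one of them to the weak regime of the closely related $\mathbb S^1$ model. They observed numerically that it loses the true coordinates near $1/T=2/\tau$. Rigorous spectral guarantees are available for graphs with growing degrees [7, 8]. Eldan, Mikulincer and Pieters [9] give conditions for recovery in sparse homogeneous graphs on the sphere. We know of no earlier error rate, upper or lower, for scale-free graphs with weak geometry.

This paper makes three contributions, all for weights up to a small power of $n$. First, we prove a lower bound on the error of every position estimator. It is stronger by a power of the weight than the error achievable when all other positions are known, whenever $d(1-1/T)<2$. Second, we give a polynomial-time algorithm that matches the bound up to constants. In particular, no finite temperature prevents recovery in large networks. Third, the matching bounds reveal a phase transition inside the weak regime, and they determine the logarithmic correction at the transition.

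*Organization of the paper.* Section II defines the model and Section III states the results. Section IV proves the lower bound. Section V shows how position estimates pass from one set of vertices to the next. Sections VI, VII and VIII prove the upper bound for $T>T_c$, $T<T_c$ and $T=T_c$. Section IX concludes, and Appendix A constructs the initial embedding.

## II. Model

Fix $d\ge1$, $\tau\in(2,3)$ and $T>1$. Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, and let $|x|\le 1/2$ be the maximum-norm distance from $x$ to $0$. An *isometry* is a signed permutation of the coordinates followed by a translation.

The vertices $i\in[n]$ have independent uniform positions $x_i\in\mathbb T$. They have independent weights with $\mathbb P(w_i>u)=u^{1-\tau}$ for $u\ge1$, and mean $\mu$. Given these variables, the edges of $G$ are independent, with the weak-geometry probabilities of [4]:
$$p_{ij}=\min\Big\{1,\frac{w_iw_j}{\mu n}K(x_i-x_j)\Big\},\qquad K(x)=|x|^{-d/T}.\tag{1}$$

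Write
$$a=d(1-1/T),\qquad \sigma=\tau-2,\qquad K_0=\int K .$$
Let $\xi$ have density $k=K/K_0$, and let $w^*$ be a size-biased weight. Then
$$\mathbb P(|\xi|\le r)=(2r)^a\quad(r\le 1/2),\qquad \mathbb P(w^*>u)=u^{-\sigma}\quad(u\ge1).$$
These variables describe the displacement and the weight of a typical neighbor.

Constants $c,C>0$ depend only on $d,\tau,T$ and the auxiliary exponents below. They may change from line to line, while numbered constants stay fixed. Throughout, $n$ is large, and "whp" means with probability tending to one.

*Two auxiliary exponents.* Fix $0<\kappa<\min\{\sigma,T-1\}$, so that $\mathbb E w_i^{1+\kappa}$ and $\int K^{1+\kappa}$ are finite. Put $b=a$ if $a\le2(1-\sigma)$. Otherwise fix $b$ with $2(1-\sigma)<b<\min\{a,2\}$. In both cases $b\le a$ and $b<2$.

For $0\le\ell\le1/2$ let $K^\ell(x)=\max\{|x|,\ell\}^{-d/T}$. We will use
$$\int\Big(\sqrt{K^\ell(y+z)}-\sqrt{K^\ell(y)}\Big)^2dy\le\begin{cases}C|z|^2\ell^{\,b-2},&\ell>0,\\ C|z|^b,&\ell=0.\end{cases}\tag{2}$$
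The first bound holds because $\|\nabla\sqrt{K^\ell}\|_2^2\le C\int_\ell^{1/2}r^{a-3}dr\le C\ell^{\,b-2}$. The second follows from the first with $\ell=|z|$, since $\|\sqrt K-\sqrt{K^\ell}\|_2^2\le C\ell^a$.

## III. Optimal resolution

Define $T_c$ by $1/T_c=1-2(3-\tau)/d$, with $T_c=\infty$ if the right side is not positive. Thus $T<T_c$ exactly when $a<2(1-\sigma)$. Set
$$\Delta(w)=\begin{cases}w^{-(3-\tau)/a},&1<T<T_c,\\ w^{-1/2}(\log 2w)^{-1/a},&T=T_c,\\ w^{-1/2},&T>T_c.\end{cases}\tag{3}$$

**Theorem 1 (lower bound).** Fix $0<\theta<\min\{\frac{\tau-2}{\tau-1},1-\frac1T\}$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that the following holds for all large $n$ and all $1\le w\le n^\theta$. Let $\hat x_1$ be any estimator based on $G$, all weights, and the positions of all vertices heavier than vertex 1. Then
$$\mathbb P\big(|\hat x_1-x_1|\le c_\varepsilon\Delta(w)\ \big|\ w_1=w\big)\le\varepsilon .$$

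**Theorem 2 (upper bound).** There are $\theta'>0$ and a randomized polynomial-time algorithm that takes $G,d,\tau,T$ and returns $\hat x_1,\dots,\hat x_n$ with the following property. There is a random isometry $g$, and for every $\varepsilon>0$ a constant $C_\varepsilon$, such that for all large $n$, all $v\in[n]$ and all $1\le w\le n^{\theta'}$,
$$\mathbb P\big(|\hat x_v-gx_v|\le C_\varepsilon\Delta(w)\ \big|\ w_v=w\big)\ge1-\varepsilon .$$

The freedom to choose an isometry does not help to beat the lower bound.

**Corollary 3.** Let $\theta$ be as in Theorem 1, let $1\le w\le n^\theta/2$, and let $V_w$ be the set of vertices with weight in $[w,2w]$. For every $\varepsilon>0$ there is $c'_\varepsilon>0$, independent of $w$, such that for large $n$, every embedding $\hat x$ computed from $G$ satisfies
$$\mathbb E\max_g\#\{i\in V_w:|\hat x_i-gx_i|\le c'_\varepsilon\Delta(w)\}\le\varepsilon\,\mathbb E|V_w| .$$

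*Where the exponent comes from.* The following heuristic is not used in the proofs. A vertex of weight $w$ has about $w\delta^a$ neighbors within distance $\delta$. If their positions were known, they would locate it to within $w^{-1/a}$, as in location problems with singular densities [10].

However, most neighbors are light and are poorly located themselves. If weight $u$ gives error $u^{-h}$, then only a fraction $\delta^{\sigma/h}$ of the neighbors is located to within $\delta$. Solving $w\delta^{a+\sigma/h}=1$ with $\delta=w^{-h}$ gives $h=(3-\tau)/a$. This competes with averaging over all neighbors, which gives $h=1/2$. For example, if $d=2$ and $\tau=2.4$, then $1/T_c=0.4$. At $1/T=0.8$ the optimal error is $w^{-3/2}$, while $w^{-1/a}=w^{-5/2}$.

*Relation to the optimal cliques.* The optimal $k$-cliques in Eq. (31) of [4] have weights $n^\alpha$ and distances $n^\beta$, with $2\alpha-1=d\beta/T$. Formally letting $k\to\infty$ there gives $\beta/\alpha=-(3-\tau)/a$. So for $T<T_c$, the relation between weight and distance in these rare cliques is also the exact resolution law for ordinary vertices.

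## IV. Lower bound: shifting a cluster

Moving vertex 1 alone is too visible, because its shortest edges reveal the shift. We therefore move a random cluster with it. Splitting an interaction into a smooth part and random bonds is an idea from statistical mechanics [11, 12], and percolation bounds on information appear in [13]. The new ingredient is a bond range that depends on the weight of the vertex being moved.

Condition on $w_1=w$, and choose $\kappa$ so that $\kappa/(1+\kappa)>\theta$. Let
$$M=\mathbb E\min\{w^*,w\}^{1-b/2}\ \ge\ \max\{1,w^{1-b/2-\sigma}\}.$$
In the three cases of (3), $M$ has order $w^{1-b/2-\sigma}$, $\log 2w$ and $1$, respectively. Hence
$$\Delta(w)\asymp w^{-1/2}M^{-1/b}.\tag{4}$$
For a small constant $c_0\le1/4$, put $\lambda=c_0M^{-1/b}$ and
$$\ell(u)=\lambda u^{-1/2}\,\mathbf 1\{u\le w\}.$$

*The cluster.* Take independent uniform variables $U_{ij}=U_{ji}$ on $[0,1]$, and let $ij$ be an edge when $U_{ij}\le p_{ij}$. For an ordered pair $(i,j)$ define
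$$q_{ij}=\min\Big\{1,\frac{w_iw_j}{\mu n}K^{\ell(w_j)}(x_i-x_j)\Big\}\le p_{ij}.$$
Say that $i$ *drags* $j$ if $q_{ij}<U_{ij}\le p_{ij}$. Let $S$ consist of vertex 1 and all vertices reachable from it by dragging, and let $W_S=\sum_{i\in S}w_i$. No vertex heavier than $w$ belongs to $S$.

The probability that $i$ drags $j$ is at most
$$\frac{w_iw_j}{\mu n}K(x_i-x_j)\,\mathbf 1\{|x_i-x_j|\le\ell(w_j)\}.$$
Sum the weight of the endpoint over all self-avoiding dragging paths of length $t$ from vertex 1. Integrating the positions from the endpoint backwards bounds the expectation by $w\vartheta^t$, where
$$\vartheta=K_0\,\mathbb E\big[w^*(2\ell(w^*))^a\big]\le C\lambda^bM=Cc_0^b .$$
Choose $c_0$ so that $\vartheta\le1/2$. Then
$$\mathbb E W_S\le2w.\tag{5}$$

*The cost of a shift.* Let $0<\eta\le1$, $\delta=\eta\lambda w^{-1/2}$ and $|z|\le\delta$. Let $\Psi(z)$ be the expectation of the integral in (2) with $\ell=\ell(w^*)$. Separating $w^*\le w$ from $w^*>w$ gives
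$$\Psi(z)\le C\delta^2\lambda^{b-2}M+Cw^{-\sigma}\delta^b\le C\eta^b/w.\tag{6}$$

*Additional information.* Reveal the following data to the estimator:

- the inside data $I$, which are $S$ and all $w_i$, $x_i-x_1$ and $U_{ij}$ with $i,j\in S$;
- a record for each $j\notin S$, containing $w_j$, $x_j$ and the edges from $j$ to $S$;
- all edges outside $S$.

These data include everything allowed in Theorem 1. Let $P_x$ be their law given $x_1=x$. By translation invariance, the law of $I$ does not depend on $x$.

For a fixed set $A$, the event $\{S=A\}$ is the intersection of an event inside $A$ with the events "no $i\in A$ drags $j$", one for each $j\notin A$. Given $I$, the records are therefore independent. Their common density is $f_x/Z$, where
$$f_x(u,y,e)=\prod_{i\in S}q_i^{e_i}(1-p_i)^{1-e_i},\qquad e\in\{0,1\}^S .$$
Here $p_i,q_i$ stand for $p_{ij},q_{ij}$ with $(w_j,x_j)=(u,y)$. The reference measure is the weight law times Lebesgue measure times counting measure. The normalizer $Z$ does not depend on $x$, and $Z\ge1-K_0W_S/n$. Given the records, the edges outside $S$ carry no information about $x$.

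*Comparing two translations.* Fix $(u,y)$ and use primes for quantities at $x+z$. Put
$$m_i=1-p_i+q_i,\qquad r_i=\sqrt{q_iq_i'}+\sqrt{(1-p_i)(1-p_i')},\qquad s=\sum_{i\in S}\max\{p_i,p_i'\}.$$
Then $r_i\le\sqrt{m_im_i'}\le1$, and both $\prod\sqrt{m_i}$ and $\prod\sqrt{m_i'}$ lie in $[1-s,1]$. Hence
$$\begin{aligned}\sum_e\big(\sqrt{f_x}-\sqrt{f_{x+z}}\big)^2&=\Big(\prod_i\sqrt{m_i}-\prod_i\sqrt{m_i'}\Big)^2+2\Big(\prod_i\sqrt{m_im_i'}-\prod_ir_i\Big)\\&\le s^2+\sum_i(m_i+m_i'-2r_i)\\&\le2s^2+\sum_i\big(\sqrt{q_i}-\sqrt{q_i'}\big)^2 .\end{aligned}$$
The last step uses $|\sqrt{1-p}-\sqrt{1-p'}|\le\max\{p,p'\}$. The left side is at most 2, so $s^2$ may be replaced by $\min\{1,s\}^2\le s^{1+\kappa}$.

Now integrate over $(u,y)$. By Minkowski's inequality, $s^{1+\kappa}$ contributes at most $C(W_S/n)^{1+\kappa}$. Removing the cap in $q_i$ can only increase the last sum, so that sum contributes at most $W_S\Psi(z)/n$.

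Squared Hellinger distance is subadditive over independent records. On the event $W_S\le Bw$, with $B$ constant, it is therefore at most
$$CB\eta^b+C(Bw)^{1+\kappa}n^{-\kappa}=CB\eta^b+o(1).$$
Together with (5), this yields
$$d_{\rm TV}(P_x,P_{x+z})\le\frac2B+\sqrt{CB\eta^b+o(1)}\le\frac\varepsilon2,$$
if we first take $B$ large and then $\eta$ small.

*Proof of Theorem 1.* For every $|z|\le\delta$,
$$\mathbb P(|\hat x_1-x_1|\le r)=\int P_{x+z}(|\hat x_1-x-z|\le r)\,dx\le\frac\varepsilon2+\int P_x(|\hat x_1-x-z|\le r)\,dx .$$
Average over $z\in[-\delta,\delta]^d$. The last term becomes at most $(r/\delta)^d$. Take $r=(\varepsilon/2)^{1/d}\delta$ and apply (4). ∎

*Proof of Corollary 3.* Let $X$ be the maximum in the statement, attained at $g$. To estimate $x_i$ for $i\in V_w$, draw $j\in V_w$ and a signed permutation $O$ uniformly. If $w_j>w_i$, return $x_j+O(\hat x_i-\hat x_j)$.

Suppose $i$ and $j$ are both counted by $X$ and $O$ inverts the linear part of $g$. Then the error is at most $2c'_\varepsilon\Delta(w)$. Apply Theorem 1 at level $\varepsilon'$ and sum over $i$. For small $c'_\varepsilon$ this gives
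$$\mathbb E\frac{X(X-1)}{|V_w|}\le2^{d+1}d!\,\varepsilon'\,\mathbb E|V_w|,$$
with $0/0=0$. By Cauchy–Schwarz,
$$(\mathbb EX)^2\le\big(1+2^{d+1}d!\,\varepsilon'\,\mathbb E|V_w|\big)\,\mathbb E|V_w|.$$
Since $\mathbb E|V_w|\to\infty$, a small $\varepsilon'$ finishes the proof. ∎

## V. Passing positions through layers

The algorithm first embeds a small set of heavy vertices. It then passes the estimates through $O(\log\log n)$ disjoint layers. This descent resembles the layering used for distances in power-law graphs [14].

*Marks.* Divide $\mathbb T$ into dyadic *fine cells* of side $\delta_*$, where $\delta_*^{-d}\le n^{1/10}$. For a measure $P$, let $[P]$ spread the mass of each fine cell uniformly over that cell. We write $\|\cdot\|$ for the total variation norm and $\mathcal L$ for a law.

A *marking* of a vertex set $V$ gives some of its vertices a point $Y_j\in\mathbb T$. Another vertex *reads* one point from each marked neighbor $j$, drawn afresh and uniformly from the fine cell of $Y_j$. With $R=n^{1/10}$, $\bar K=\min\{K,R\}$ and $\bar w_j=w_j\mathbf 1\{w_j\le R\}$, define the measure
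$$\Lambda_V(x)=\frac1{\mu n}\sum_{j\in V\text{ marked}}\bar w_j\,\bar K(x-x_j)\,[\delta_{Y_j}].$$

Vertex sets are processed in an order chosen independently of $G$. The *past* consists of the weights, positions, mutual edges and random choices of the vertices processed so far. All markings are determined by the past. The remaining vertices are *fresh*.

Let $\zeta(u,x)$ be the total variation distance, given the past, between two point processes. The first is what a fresh vertex of weight $u$ at $x$ reads from $V$. The second is a Poisson process of intensity $u\Lambda_V(x)$. Put $\gamma=\min\{\sigma,T-1\}/20$.

**Lemma 4.** With probability $1-O(n^{-\gamma})$, we have $\int\zeta(u,x)\,dx\le2un^{-\gamma}$ for all $u\ge1$.

*Proof.* The claim is trivial for $u>R$. For $u\le R$, let $p_j$ be the probability of an edge to $j$, and let $\bar p_j=u\bar w_j\bar K(x-x_j)/(\mu n)$. Then $\bar p_j\le\min\{p_j,R^3/n\}$. Coupling each Bernoulli variable to a Poisson variable gives
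$$\zeta\le\sum_{j\in V}(p_j-\bar p_j)+\sum_{j\in V}\bar p_j^{\,2}.$$
The second sum is at most $n^{-2/5}$. The integral of the first is at most $u$ times
$$\frac1{\mu n}\sum_{j\in V}\Big(w_jK_0-\bar w_j\int\bar K\Big).$$
This variable has mean at most $C(R^{-\sigma}+R^{1-T})\le Cn^{-2\gamma}$. Apply Markov's inequality. ∎

**Lemma 5.** There is $c_1>0$ with the following property. Let $V'$ be a set of $\pi n$ fresh vertices. Each applies the same randomized rule to the points it reads from $V$, and the rule may or may not produce a mark. Let $Q_z$ be the sub-probability law of the mark when the input is a Poisson process of random intensity $w^*\Lambda_V(z)$. Then, with probability $1-O(n^{-\gamma})$,
$$\sup_x\Big\|\Lambda_{V'}(x)-\pi K_0\Big[\int k(x-z)Q_z\,dz\Big]\Big\|\le n^{-c_1}.$$

*Proof.* Condition on a past that satisfies Lemma 4. The weights, positions and marks of the vertices in $V'$ form independent, identically distributed triples. The mean of $\Lambda_{V'}(x)$ is $\pi[\int\bar K(x-z)\tilde Q_z\,dz]$. Here $\tilde Q_z$ is the actual law of the mark at position $z$ and weight $w^*$, restricted to $w^*\le R$.

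The function $e(z)=\|\tilde Q_z-Q_z\|$ is at most 2, and
$$\int e\le C\,\mathbb E\min\{1,w^*n^{-\gamma}\}\le Cn^{-\gamma\sigma}.$$
Since $K\in L^{1+\kappa}$, Hölder's inequality gives $\sup_x\int K(x-z)e(z)\,dz\le n^{-c}$. Replacing $\bar K$ by $K$ costs $O(R^{1-T})$.

For fixed $x$, the mass of one fine cell is a sum of independent terms in $[0,R^2/n]$. By Hoeffding's inequality, it differs from its mean by more than $n^{-1/4}$ with probability at most $2\exp(-2n^{1/10})$. There are at most $n^{1/10}$ cells. The Lipschitz constant of $\bar K$ is polynomial in $n$, so a union bound over a polynomially fine grid handles all $x$. ∎

Let $V_0$ be a uniformly random set of $\lceil n/\log n\rceil$ vertices. Appendix A proves the following starting point.

**Lemma 6.** There are $c_2>0$, a choice of $\delta_*\le n^{-c_2}$, and a marking of $V_0$ computable from $G[V_0]$ in polynomial time, such that the following holds whp. There are an isometry $g$ and a number $m_0\in[n^{-c_1/4},1]$, both determined by the data of $V_0$, such that after replacing every $x_j$ by $gx_j$,
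$$\sup_x\|\Lambda_{V_0}(x)-m_0\mathcal L(x+\xi)\|\le m_0n^{-c_2}.$$

We make this replacement from now on. It preserves (1), and the fresh positions remain independent and uniform.

By (2) and Cauchy–Schwarz, $\|k(\cdot+z)-k\|_1\le C|z|^{b/2}$. So for any $e$ independent of $\xi$,
$$\big\|[\mathcal L(x+\xi+e)]-\mathcal L(x+\xi+e)\big\|\le C\delta_*^{b/2}.\tag{7}$$
Decrease $c_2$ so that this is at most $n^{-c_2}$ and $c_2\le c_1/2$.

*The layers.* The rest of the algorithm runs separately for each target $v\notin V_0$. Vertices of $V_0$ may be placed arbitrarily, because $\mathbb P(v\in V_0)\to0$. In proving Theorem 2 we may also assume that $w$ exceeds any constant depending on $\varepsilon$, by enlarging $C_\varepsilon$.

Let $L=\lceil\log\log n/\log(1/\sigma)\rceil$. Choose disjoint sets $V_1,\dots,V_L$ that avoid $V_0\cup\{v\}$, with
$$|V_t|=\pi_tn=\lfloor2^{t-L-2}n\rfloor .$$
A vertex of $V_t$ reads from $V_{t-1}$. If it reads fewer than a prescribed number $N$ of points, it stays unmarked. Otherwise it picks $N$ of them at random and applies a rule specified below.

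For Poisson input, the chosen points are independent samples from the normalized intensity. If $\Lambda$ has mass $m$, the probability of reading enough points is
$$\Gamma_N(m)=\mathbb P(\mathrm{Poi}(w^*m)\ge N)=\mathbb E\min\{1,(m/E_N)^\sigma\},$$
where $E_N$ is a sum of $N$ standard exponential variables. This function is increasing, and
$$\Gamma_N(rm)\ge r^\sigma\Gamma_N(m)\quad(r\le1),\qquad\Gamma_N(m)\ge\tfrac12\min\{1,m/2N\}^\sigma.\tag{8}$$

The masses of the layers will satisfy $m_t\ge e^{-C(1+L-t)}\rho\,m_{t-1}^\sigma$ for some $\rho\le1$. Iteration gives
$$m_t\ge e^{-C'(1+L-t)}\rho^{1/(1-\sigma)}m_0^{\sigma^t}.$$
Note that $e^{C'L}$ is polylogarithmic and $\sigma^L\le1/\log n$. So if $\rho^{1/(1-\sigma)}\ge n^{-c_1/8}$, then
$$\min_tm_t\ge n^{-c_1/2},\qquad m_L\ge c\,\rho^{1/(1-\sigma)}.\tag{9}$$
For each target we use Lemmas 4 and 5 only $O(L\log n)$ times, so whp all these applications succeed.

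## VI. Optimal embedding: $T>T_c$

Here the rule is to average. The argument is valid at every $T>1$.

The *circular mean* of points $Y_1,\dots,Y_N$ has $s$-th coordinate $\frac1{2\pi}\arg\sum_je^{2\pi iY_{j,s}}$. It commutes with translations and reflections. Call a random error $e\in\mathbb T$ *centered* if its law is invariant under each coordinate reflection and $\mathbb E\cos2\pi e_s\ge1/2$ for all $s$.

Appendix A shows that $\mathbb E\cos2\pi\xi_s>0$. So for centered $e$, the number $\mathbb Ee^{2\pi i(\xi+e)_s}$ is real and at least $c$. Also $|\arg(r+y)|\le\pi|y|/r$ for $r>0$ and complex $y$. The circular mean $e'$ of $N$ independent copies of $\xi+e$ therefore satisfies
$$\mathbb E|e'|^2\le C/N.\tag{10}$$
Fix a constant $N$ so large that $e'$ is again centered. Every layer uses the circular mean of $N$ points.

Let $e^{(0)}=0$, and obtain $e^{(t)}$ from $e^{(t-1)}$ as above. Put $m_t=\pi_tK_0\Gamma_N(m_{t-1})$. By (8), the bounds (9) hold with $\rho=1$. Define
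$$\epsilon_t=\sup_x\big\|\Lambda_{V_t}(x)/m_t-\mathcal L(x+\xi+e^{(t)})\big\| .$$

Suppose that $\epsilon_{t-1}<1/2$. The mass of $\Lambda_{V_{t-1}}(z)$ is $m_{t-1}(1\pm\epsilon_{t-1})$. By (8), this changes $\Gamma_N$ by at most a factor $1\pm\epsilon_{t-1}$. The normalized intensity is within $2\epsilon_{t-1}$ of its ideal law. Hence
$$\|Q_z-\Gamma_N(m_{t-1})\mathcal L(z+e^{(t)})\|\le C\epsilon_{t-1}\Gamma_N(m_{t-1}).$$
Lemma 5, (7) and (9) now give $\epsilon_t\le C\epsilon_{t-1}+2n^{-c_2}$. Since $\epsilon_0\le n^{-c_2}$, we get $\epsilon_L\le n^{-c_2/2}$.

Two Poisson processes are no further apart in total variation than their intensities. With Lemma 4, we obtain the following.

**Lemma 7.** There is $c_3>0$ such that whp $c\le m_L\le C$ and the following holds given the past. A fresh vertex of weight $u$ at $x$ reads from $V_L$ a number $D\sim\mathrm{Poi}(um_L)$ of independent copies of $x+\xi+e^{(L)}$, up to a total variation error whose average over $x$ is at most $un^{-c_3}$.

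We call these the *reference points* of the vertex. The target returns the circular mean of all its reference points. By (10), its error is $O(w^{-1/2})$ in probability, uniformly for $w\le n^{c_3/2}$. This proves Theorem 2 for $T>T_c$. ∎

## VII. Optimal embedding: $T<T_c$

Here the rule looks for an accumulation of points, like a mode estimator [15]. Let $s=\lceil3T\rceil$. A *vote at dyadic scale* $\delta$ takes $N=\lceil A\delta^{-a}\rceil$ points, where $A$ is a constant. It succeeds if some dyadic cell of side $\delta$ contains at least $s$ of them. It then returns the center of such a cell. A vertex whose vote fails stays unmarked.

Call a finite measure $\nu$ *$\delta$-accurate at $z$* if
$$\nu\{y:|y-z|>r\delta\}\le\tfrac12r^{-2d}\|\nu\|\qquad\text{for all }r\ge1 .$$
Fix $\omega\in(0,1)$ with $\frac12(\omega/4)^\sigma\ge\omega$, which is possible since $\sigma<1$. Call a marking *$(m,\delta)$-good* if
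$$\sup_x\Big\|\Lambda(x)-m\Big[\int k(x-z)\nu_z\,dz\Big]\Big\|\le mn^{-c_2}$$
for some measures $\nu_z$ that are $\delta$-accurate at $z$ and have mass in $[\omega,1]$. By Lemma 6, the marking of $V_0$ is $(m_0,\delta)$-good for every $\delta$.

**Lemma 8.** There are a constant $A$ and a power of two $H$ with the following property. Suppose a marking is $(m,\delta)$-good, where $\delta\le1/2$ is dyadic and $\delta^d\ge n^{-c_2/2}$. Then for every $x$, a vote at scale $\delta$ on independent samples from $\Lambda(x)/\|\Lambda(x)\|$ succeeds with probability at least $1/2$. Conditioned on success, its output is $H\delta$-accurate at $x$.

*Proof.* Let $P$ be the sampling law. A cell $\Box$ of side $\delta$ is a union of fine cells. So $P(\Box)$ equals
$$I(\Box)=\int k(x-z)\nu_z(\Box)\,dz$$
up to constant factors and an additive error $o(\delta^d)$.

At most $5^d$ cells meet the ball of radius $2\delta$ around $x$. Their total $I$-mass is at least $\frac\omega2(2\delta)^a$. One of them therefore has $P(\Box)\ge c\delta^a$. For large $A$, it receives $s$ points with probability at least $1/2$.

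Now let $\Box$ have center $y$, with $|y-x|=\rho\delta$ and $\rho\ge4$. Accuracy gives $\nu_z(\Box)\le C(1+|z-y|/\delta)^{-2d}$. Split the integral according to whether $|z-x|\ge\rho\delta/2$:
$$I(\Box)\le C(\rho\delta)^{-d/T}\delta^d+C(\rho\delta)^a\rho^{-2d}\le C\delta^a\rho^{-d/T}.$$
The additive error obeys the same bound, because $\rho\delta\le1$. So $\Box$ receives $s$ points with probability at most $(NP(\Box))^s\le(CA)^s\rho^{-3d}$.

Summing over the cells with $\rho>rH$ gives at most $C(CA)^s(rH)^{-2d}$. For large $H$, this is at most $\frac14r^{-2d}$. Divide by the probability of success. ∎

*One layer.* Let a layer of $\pi n$ vertices vote on such a marking. The mass of $\Lambda(z)$ lies in $[\omega m/2,2m]$. By (8) and Lemma 8,
$$\omega\le\tfrac12(\omega/4)^\sigma\le\frac{\|Q_z\|}{\Gamma_N(2m)}\le1,$$
and $Q_z$ is $H\delta$-accurate at $z$. By Lemma 5, the new marking is $(m',H\delta)$-good with $m'=\pi K_0\Gamma_N(2m)$, provided that $m'\ge n^{-c_1/2}$.

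*All layers.* Make a separate run for each dyadic $\delta\in[n^{-c_4},1/2]$, where $c_4>0$ is small. In this run, layer $t$ votes at scale $\delta H^{t-1-L}$. These scales satisfy the hypothesis of Lemma 8. By (8), the bounds (9) hold with $\rho=\delta^{a\sigma}$. So the marking of $V_L$ is $(m_L,\delta)$-good, with
$$m_L\ge c\,\delta^{a\sigma/(1-\sigma)}.\tag{11}$$

*The target.* In run $\delta$, the target splits the points it reads at random into batches of size $N=\lceil A\delta^{-a}\rceil$. It votes at scale $\delta$ on successive batches until one vote succeeds. Its final estimate comes from the smallest $\delta$ with a success, and is arbitrary if there is none.

By Lemma 4, treating the input of each run as Poisson changes the bounds below by $O(wn^{-\gamma}\log n)$ in total. By (11), the mean number of points in run $\delta$ is at least
$$cN\,w\,\delta^{a/(1-\sigma)}.$$

Let $\delta^\circ\in[B\Delta(w),2B\Delta(w))$ be dyadic. It is one of the scales used if $w$ is large and $\theta'$ is small. For a large constant $B$, run $\delta^\circ$ has many batches and succeeds with probability at least $1-\varepsilon/3$.

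In any run, the first successful vote has the law of one vote conditioned on success. So the probability that some run with $\delta\le\delta^\circ$ returns an error above $rH\delta^\circ$ is at most
$$\sum_{\delta\le\delta^\circ}\tfrac12(r\delta^\circ/\delta)^{-2d}\le r^{-2d}.$$
Taking $r$ large proves Theorem 2 for $T<T_c$. ∎

## VIII. Optimal embedding: $T=T_c$

Now $a=2(1-\sigma)$. At this temperature, logarithmically many weight scales contribute comparable information, and the estimator must combine them. Run Section VI, and take a further set $V^+$ of $\pi^+n=\lfloor n/4\rfloor$ fresh vertices other than $v$. We first analyze the estimator on a tree and then transfer it to $G$.

*The tree.* A vertex of weight $u$ at $x$ has $D\sim\mathrm{Poi}(um_L)$ reference points, with the ideal law of Lemma 7. Independently, it has $\mathrm{Poi}(\pi^+K_0u)$ children. Their weights are independent copies of $w^*$, and their positions are independent copies of $x+\xi$.

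The number $D'$ of reference points of a child satisfies
$$\mathbb P(D'=i)=\frac{\sigma m_L^\sigma}{i!}\int_{m_L}^\infty e^{-t}t^{i-\sigma-1}dt\asymp i^{-1-\sigma}\qquad(i\ge1).\tag{12}$$
Given $D'=i$, the variable $w^*m_L$ has a truncated gamma law. Its mean is $O(i)$, and it lies in $[i/2,2i]$ with probability tending to one as $i\to\infty$.

*The estimator.* We choose constants $B$, $\varepsilon_0$ and $C_0$ below, in this order. Put
$$r(D)=C_0D^{-1/2}(\log D)^{-1/a},\qquad D_0=\exp(C_0^{a/2}),\qquad \psi(y)=\prod_{s=1}^d(1-y_s^2)_+^4 .$$
Let $z$ be the circular mean of the reference points. If $D\le D_0$, return $z$.

Otherwise, call a child $j$ *useful* if $D^{1/4}\le D_j\le D^{1/2}$. Compute its estimate $Y_j$ recursively, set $\rho_j=Br(D_j)$, and define
$$F(y)=\sum_{j\text{ useful}}\psi\big((y-Y_j)/\rho_j\big).$$
Return the Newton step with coordinates $z_s-\partial_sF(z)/\partial_s^2F(z)$, using $z_s$ if the denominator vanishes.

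The estimator commutes with translations and reflections. So the error of a child is independent of its position and, given $D_j$, symmetric in each coordinate.

**Lemma 9.** Condition on $u$ and $D\ge2$, with $D/2\le um_L\le2D$. The error is at most $r(D)$ with probability at least $1-\varepsilon_0$. It is also $O(r(D))$ in probability as $D\to\infty$, uniformly in $u$.

*Proof.* We use induction on $D$. The implicit constants do not depend on $C_0$. For $D\le D_0$ we have $r(D)\ge C_0^{1/2}D^{-1/2}$, so (10) gives the claim if $C_0$ is large.

Let $D>D_0$. Then $C_0\le(\log D)^{2/a}$, so for large $C_0$ every useful child has $D^{-1/3}\le\rho_j\le1/2$. By induction and the remark after (12), such a child has error at most $r(D_j)=\rho_j/B$ with probability at least $1-2\varepsilon_0$, given $D_j$.

Write $\rho=Br(D')$. Since $1-a/2=\sigma$, (12) gives
$$J:=u\,\mathbb E[\rho^{a-2};\text{useful}]\asymp DC_0^{a-2}\sum_{D^{1/4}\le i\le D^{1/2}}\frac{(\log i)^{2/a-1}}i\asymp\frac{C_0^a}{r(D)^2}.\tag{13}$$
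In particular, $D^{9/10}\le J\le D^{11/10}$.

Let $\psi_\rho=\psi(\cdot/\rho)$, and let $e'$ be the error of a child. The mean of $F$ is
$$\bar F(y)=\pi^+u\,\mathbb E\big[(K*\psi_\rho)(y-x-e');\text{useful}\big].$$
The integral of $K$ over any ball of radius $\rho$ is $O(\rho^a)$. So the derivatives of $K*\psi_\rho$ of order $i\le3$ are $O(\rho^{a-i})$. The variance formula for Poisson sums then gives, at every point,
$$|\partial^3\bar F|\le CJD^{1/3},\qquad\operatorname{Var}\partial_sF\le CJ,\qquad\operatorname{Var}\partial_s^2F\le CJD^{2/3}.$$

The kernel $K$ is a positive mixture of indicators of centered cubes. The integral of $\partial_s^2\psi$ over $[-t,t]^d$ is negative for $0<t<1$ and zero for $t\ge1$. By scaling, $\partial_s^2(K*\psi_\rho)(0)=-c_*\rho^{a-2}$ with $c_*>0$.

Choose $B$ so large that this derivative is at most $-c_*\rho^{a-2}/2$ within distance $\rho/B$ of $0$. Then choose $\varepsilon_0$ so small that
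$$h_s:=\partial_s^2\bar F(x)\le-cJ .$$
By symmetry, the gradient and the mixed second derivatives of $\bar F$ vanish at $x$.

Given $u$ and $D$, the point $z$ is independent of $F$, and $|z-x|=O_P(D^{-1/2})$ by (10). Taylor's formula and Chebyshev's inequality give
$$\partial_sF(z)=h_s(z-x)_s+O_P\big(J^{1/2}+JD^{-2/3}\big),\qquad\partial_s^2F(z)=h_s\big(1+O_P(D^{-1/9})\big).$$
By (13), the error of the Newton step is therefore
$$O_P\big(J^{-1/2}+D^{-1/2-1/9}\big)=O_P(J^{-1/2})=O_P\big(C_0^{-a/2}r(D)\big).$$
A large $C_0$ closes the induction. ∎

*From the tree to the graph.* Run the same recursion from $v$. The children of a vertex are its neighbors in $V^+$ that have not been seen before.

In the tree, a vertex expanded at depth $t$ has at most $D_v^{2^{-t}}$ reference points. Given that number, its expected number of children is at most a constant times it, for $t\ge1$. The root has $O(w)$ children in expectation, and the depth is $O(\log\log D_v)$. So the expected number of inspected vertices is $O(w^3)$.

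Fix a small $\chi>0$ and let $w\le n^{\chi/4}$. Whp at most $n^\chi$ vertices are inspected, each of weight at most $n^{2\chi/\sigma}$. Their total weight is then at most $\Sigma=n^{\chi+2\chi/\sigma}$.

Couple the two explorations one step at a time, while these bounds hold. In the graph, the unseen vertices are independent, each conditioned to have no edge to the vertices already expanded. This conditioning and the cap in (1) change the intensity of the next set of children by $O(n(\Sigma/n)^{1+\kappa}+\Sigma^2/n)$, by Minkowski's inequality as in Section IV. Removing the seen vertices and passing from binomial to Poisson counts costs $O(\Sigma^2/n)$. So each expansion fails to couple with probability $O(\Sigma^2n^{-\kappa})$.

In the tree, each position is uniform and independent of the weights and the shape of the exploration. By Lemma 7, the reference points therefore cost at most $\Sigma n^{-c_3}$ in total.

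For small $\chi$, all these errors tend to zero. Finally, $D_v/(wm_L)\to1$ in probability as $w\to\infty$. Lemma 9 proves Theorem 2 for $T=T_c$. ∎

## IX. Conclusion

At every finite temperature $T>1$, weak geometry in the GIRG with $2<\tau<3$ can be recovered as well as detected. For weights up to a small power of $n$, formula (3) gives the best possible precision up to constants. This range contains all but a polynomially small fraction of the vertices. Subgraph counts, spectral methods and learned embeddings are all subject to the lower bound.

Below $T_c$, the algorithm reaches this limit by using a few short edges to well-located neighbors. Above $T_c$, those neighbors are too rare to help, and averaging is optimal.

We have not determined the resolution of the largest hubs, where the cap in (1) matters, and we have not optimized $\theta'$. The algorithm also takes $d,\tau,T$ as input. Whether the same precision can be reached without knowing them is left open.

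## Appendix A: The initial embedding

We prove Lemma 6 by a spectral method, in the spirit of [7]. Matrix norms are operator norms. We use two published facts.

- Suppose a graph on at most $n$ vertices has independent edges and expected degrees at most $D$, where $D\ge C\log n$. Then whp its adjacency matrix is within $C\sqrt{D\log n}$ of its mean [16].
- Suppose a group of consecutive eigenvalues of a Hermitian matrix is separated from the others by a gap of at least $c$. Then a Hermitian perturbation of small norm $\epsilon$ changes the corresponding spectral projection by $O(\epsilon)$ [17].

*Selecting vertices of nearly equal weight.* Let $W=n^{\min\{c_1/4,\kappa,1/20\}}$ and $\epsilon=W^{-(1-\sigma)/4}$. Given $w_j=u$, the degree of $j$ in $G[V_0]$ is binomial. Its success probability increases with $u$ and equals $(K_0u/n)(1+O((u/n)^\kappa))$. Define
$$\hat{\mathcal B}=\Big\{j\in V_0:\ W\le\frac{n\deg_{G[V_0]}(j)}{K_0|V_0|}\le(1+\epsilon)W\Big\}.$$

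Let $\mathcal B$ be the set of vertices of $V_0$ whose true weight lies in this window widened by $W^{2/3}$ at each end. By Chernoff bounds, whp $\hat{\mathcal B}\subseteq\mathcal B$, and $\hat{\mathcal B}$ contains all vertices in the window narrowed by the same amount. So whp
$$|\mathcal B|\asymp|V_0|\,\epsilon\,W^{-1-\sigma},\qquad|\mathcal B|\ge n^{4/5},\qquad|\mathcal B\setminus\hat{\mathcal B}|\le CW^{-1/12}|\mathcal B| .$$
Put $\bar D=|\mathcal B|W^2/(\mu n)$ and $m_0=K_0|\mathcal B|W/(\mu n)$. Then $\bar D\ge n^c$ and $1/W\le m_0\le1$.

Below we condition only on the weights, so the positions in $\mathcal B$ are independent and uniform.

*The spectral gap.* The indicator of $\{|x|\le r\}$ has Fourier coefficients $\prod_s\sin(2\pi m_sr)/(\pi m_s)$, where a factor with $m_s=0$ equals $2r$. For $0<t<\pi$ and integers $|m|\ge2$,
$$|\sin mt|/|m|<\sin t<t .$$
The kernel $K$ is a positive mixture of these indicators. Its largest Fourier coefficient is therefore the one at $0$. Next come $2d$ equal positive coefficients, at the signed unit vectors. All others are strictly smaller in absolute value, and uniformly so by the Riemann–Lebesgue lemma. In particular, $\mathbb E\cos2\pi\xi_s>0$.

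*Approximating the adjacency matrix.* Let $K_F$ be the Fejér mean of $K$ of order $F$, where $F$ is a sufficiently small power of $n$. Then $0\le K_F\le K_0F^d$. The continuity estimate before (7) gives $\|K-K_F\|_1\le CF^{-b/2}$. Define matrices indexed by $\mathcal B$:
$$\mathbf K_{ij}=K_F(x_i-x_j)/|\mathcal B|,\qquad\mathbf P_{ij}=\mathbf 1\{i\ne j\}\,p_{ij}/\bar D .$$

Given $x_i$, the terms $|\mathbf P_{ij}-\mathbf K_{ij}|$ are independent over $j$ and bounded by $n^{-c}$. Their means sum to
$$O\big(\epsilon+(W^2/n)^\kappa+F^{-b/2}+F^d/|\mathcal B|\big).$$
Chernoff bounds on the row sums give $\|\mathbf P-\mathbf K\|\le n^{-c}$ whp. They also show that the row sums of $\mathbf P$ are $O(1)$. By the first fact above, the adjacency matrix of $G[\mathcal B]$, divided by $\bar D$, is within $n^{-c}$ of $\mathbf K$.

This remains true when the rows and columns outside $\hat{\mathcal B}$ are set to zero. Indeed, that operation changes $\mathbf K$ by at most $CF^dW^{-1/24}$ in Frobenius norm.

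The matrix $\mathbf K$ equals $\sum_m\hat K_F(m)\chi_m\chi_m^*$, where $\chi_m=(e^{2\pi im\cdot x_j}/\sqrt{|\mathcal B|})_j$. The sum has at most $(2F)^d$ terms. By Hoeffding's inequality, the Gram matrix of these vectors is whp within $n^{-c}$ of the identity.

Take the eigenvectors of $G[\hat{\mathcal B}]$ for its 2nd to $(2d+1)$-st largest eigenvalues, and multiply them by $\sqrt{|\hat{\mathcal B}|/2}$. Let $\varphi_j\in\mathbb R^{2d}$ be the rows of the resulting matrix. Write $\phi(x)=(\cos2\pi x_s,\sin2\pi x_s)_{s\le d}$. By the second fact above, some orthogonal matrix $O$ satisfies
$$\frac1{|\mathcal B|}\sum_{j\in\hat{\mathcal B}}\|\varphi_j-O\phi(x_j)\|^2\le n^{-c}.\tag{A1}$$

*Finding the axes.* Search a $1/n$-net of the orthogonal group for the matrix $U$ that minimizes
$$\frac1{|\mathcal B|}\sum_{j\in\hat{\mathcal B}}\operatorname{dist}(U\varphi_j,\phi(\mathbb T))^2 .$$
The net has polynomial size, and the minimum is at most $n^{-c}$ by (A1).

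Let $\Pi_s$ project onto the $s$-th coordinate plane, and put $P_s=(UO)^\top\Pi_s(UO)$. Every $y\in\phi(\mathbb T)$ has $\|\Pi_sy\|=1$. So the empirical mean of $(\phi^\top P_s\phi-1)^2$ is at most $n^{-c}$. This function is a trigonometric polynomial of bounded degree, so the Gram estimate gives the same kind of bound for its integral.

By Parseval's identity, the off-diagonal $2\times2$ blocks of $P_s$ and the traceless parts of its diagonal blocks are $O(n^{-c})$. Since $P_s$ is a projection of rank two, it is within $n^{-c}$ of a single $\Pi_{t(s)}$. The map $t$ is a permutation, because $\sum_sP_s$ is the identity. So $UO$ is within $n^{-c}$ of an orthogonal matrix that permutes the coordinate planes. Such a matrix sends $\phi(x)$ to $\phi(gx)$ for an isometry $g$.

Mark each $j\in\hat{\mathcal B}$ with a point $Y_j$ that minimizes $\|U\varphi_j-\phi(Y_j)\|$. By (A1) and Markov's inequality, there is $c_5>0$ such that all but $n^{-c_5}|\mathcal B|$ vertices of $\mathcal B$ are marked and satisfy $|Y_j-gx_j|\le n^{-c_5}$. Replace each $x_j$ by $gx_j$.

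*The intensity.* Whp every product of arcs contains a fraction of the points $x_j$, $j\in\mathcal B$, that is within $n^{-1/4}$ of its volume. This follows from Hoeffding's inequality on a fine grid, and the property is invariant under isometries. Choose a dyadic $\delta_*$ of order $n^{-c}$ with $\delta_*^{-d}\le\min\{n^{1/10},n^{c_5/2}\}$.

Suppose first that every $j\in\mathcal B$ had weight $W$ and mark $x_j$. The function $\bar K$ is a mixture of cube indicators with total mass $R$. So, uniformly in $x$, the measure $\Lambda_{V_0}(x)/m_0$ would be within
$$C\delta_*^{-d}Rn^{-1/4}\le Cn^{-1/20}$$
of $[\bar K(x-\cdot)/K_0]$. By (7), the latter is within $n^{-c}$ of $\mathcal L(x+\xi)$. The true weights add an error $O(\epsilon)$.

It remains to treat the vertices of $\mathcal B$ that are unmarked or marked in the wrong fine cell. Each is among the exceptions above or lies within $n^{-c_5}$ of a cell boundary. They therefore form a fraction $f\le n^{-c}$ of $\mathcal B$. By Hölder's inequality, their effect on $\Lambda_{V_0}(x)/m_0$ is at most
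$$Cf^{\kappa/(1+\kappa)}\Big(\frac1{|\mathcal B|}\sum_{j\in\mathcal B}\bar K(x-x_j)^{1+\kappa}\Big)^{1/(1+\kappa)}.$$
The average in parentheses is at most $\int K^{1+\kappa}+R^2n^{-1/4}=O(1)$, again by the estimate for products of arcs. This proves Lemma 6. ∎
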